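# Weighted Existential Second-Order Logic without Order: Exact Characterizations over $\mathbb Z$ and $\mathbb Z_m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badia, Droste, Eiter, Kiesel, Noguera and Paul proved that weighted existential second-order logic over a semiring captures non-deterministic polynomial time on Semiring Turing Machines. Their theorem assumes ordered structures, except for commutative idempotent semirings. We determine what the same logic expresses on arbitrary finite structures over the rings $\mathbb Z$ and $\mathbb Z_m$.

To a structure with Boolean relations we attach its *$p$-core*: take the table of its tuples up to a fixed length, and factor out automorphisms of order $p$ until none is left. A function into $\mathbb Z_{p^e}$ is definable if and only if a polynomial-time Semiring Turing Machine computes it from the $p$-core. A function into $\mathbb Z$ is definable if and only if it extends to tables so that its Burnside averages over groups of prime-power order form a GapP function. Other commutative rings, and weighted input relations, reduce to these cases through coefficient functions.

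We derive an Abiteboul–Vianu theorem for modular counting. With second-order quantifiers that count modulo a prime $p$, inflationary and partial fixed-point logic coincide on finite structures exactly when $\mathrm{Mod}_p\mathrm P=\mathrm{PSPACE}$. We also characterize the one-prime logic of Goenka and Thakkar, and the graph classes in $\mathrm{Mod}_p\mathrm P$ that it canonizes.

## 1 Introduction

**Background and Motivation.** Fagin's theorem [13] identifies NP with existential second-order logic on all finite structures. No built-in order is needed, since a sentence can guess one. Eiter and Kiesel [11] asked for a counterpart for Semiring Turing Machines (SRTMs), whose value is a sum over computation paths of products of semiring weights. Badia et al. [5], continuing [6], answered that the weighted logic $\mathrm{wESO}[\mathcal R]$ captures the polynomial-time class $\mathrm{NP}_\infty(\mathcal R)$ on *ordered* structures.

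A weighted sentence that guesses an order on $n$ elements multiplies its value by $n!$. This is harmless if $1+1=1$, and so the order can be dropped over commutative idempotent semirings [5, Remark 13]. Over $\mathbb Z_m$, the same step turns every value into zero once $n\ge m$. We therefore ask:

*Which functions does weighted existential second-order logic define on structures that carry no order?*

For fixed-point logic, Abiteboul and Vianu [1] answered the corresponding question. They compress a structure to the ordered set of its finite-variable types, and show that the logic captures polynomial time on this compressed input. Their compression cannot serve here. A weighted second-order quantifier sums over all relations, including those that split types, and a fixed number of variables already distinguishes all rigid graphs.

**Our contribution.** On the conceptual side, we introduce the compression that fits counting modulo a prime $p$, the *$p$-core* (Definition 6). It may be exponentially smaller than the structure. Two structures have isomorphic cores of dimension $s$ exactly when $s$-variable counting modulo $p$ cannot distinguish them (Theorem 10).

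On the technical side, we prove the following. The first two items concern Boolean input relations.

1. $\mathrm{wESO}[\mathbb Z_{p^e}]$ captures $\mathrm{NP}_\infty(\mathbb Z_{p^e})$ on $p$-cores. This determines $\mathrm{wESO}[\mathbb Z_m]$ for every $m$ (Theorem 11).
2. Definability in $\mathrm{wESO}[\mathbb Z]$ is equivalent to an effective form of the integrality in Burnside's lemma (Theorem 13).
3. Over any commutative ring, and with weighted input relations, these results describe the possible coefficient functions of definable functions (Corollary 14).
4. Nested modulo-$p$ quantifiers and inflationary fixed points collapse to one modulo-$p$ quantifier. Partial fixed points collapse as well if and only if $\mathrm{Mod}_p\mathrm P=\mathrm{PSPACE}$ (Theorem 15 and Corollary 16).
5. With a number sort and arbitrary numerical predicates, the definable graph properties are exactly those in $\mathrm{Mod}_p\mathrm P/\mathrm{poly}$ that depend only on a core (Theorem 17). Cores also decide which graph classes in $\mathrm{Mod}_p\mathrm P$ admit definable canonization (Theorem 18).

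**Related Work.** Counting the relations that satisfy a formula was studied in [24, 9]. Logics for quantitative classes on ordered structures appear in [2, 6, 5]. Compression to types is developed in [1, 22]. Dawar [10] studies a second-order logic whose quantifiers are restricted to unions of types by definition. In our setting the quantifiers are unrestricted, and the compression results from cancellation.

The closest work is that of Goenka and Thakkar [15]. They study a logic $\mathcal L_p$ with fixed points, a number sort and second-order counting modulo $p$. They show that two primes define a canonization of all graphs and that one prime does not. They also show that one prime suffices when a Sylow $p$-subgroup of the automorphism group has a base of bounded size. We obtain the exact power of $\mathcal L_p$ on all graphs. Two of their ideas enter our proofs. One is to count cosets of a Sylow subgroup using Babai–Luks canonization. The other is to match invariant relations under nested quantifiers.

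Reduction by automorphisms of order $p$ is due to Faben and Jerrum [12], who apply it to the target graph of a homomorphism count. Peyerimhoff et al. [23] use the dual reduction, which takes quotients of the source graph. Our uniqueness proof follows this pattern, which goes back to Lovász [20]. Theorem 13 is in the spirit of the congruences that describe the Burnside ring [25].

## 2 Technical Preliminaries

Throughout, $p$ is a prime and $[n]=\{0,\dots,n-1\}$. Semirings are commutative, so that products over unordered sets are defined. Vocabularies are finite and relational. Structures are finite and non-empty. As in [5], a *weighted* symbol is interpreted by a map from tuples to the semiring. A vocabulary without weighted symbols is *Boolean*.

**Definition 1 (wESO).** The formulas of $\mathrm{wESO}[\mathcal R]$ are
$$\varphi::=\beta\mid r\mid W(\bar x)\mid\varphi\oplus\varphi\mid\varphi\otimes\varphi\mid{\textstyle\bigoplus}x.\varphi\mid{\textstyle\bigotimes}x.\varphi\mid{\textstyle\bigoplus}X.\varphi .$$
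Here $r\in\mathcal R$ and $W$ is a weighted symbol. The formula $\beta$ is first-order over equality, the Boolean symbols and relation variables, and has value $0$ or $1$. The quantifiers denote sums and products over all elements or relations.

We have no Boolean quantifier $\exists X$. Our grammar is the one treated in the proof of the upper bound in [5]. For convenience we allow nullary relations. A nullary variable can be simulated by a unary one that is required to be empty or full.

An SRTM is a non-deterministic machine whose transitions carry weights, taken from finitely many constants or from the input. Its value is the sum, over all computation paths, of the product of the weights on the path. The class $\mathrm{NP}_\infty(\mathcal R)$ consists of the functions computed by polynomial-time SRTMs. Our machines will receive inputs without weights. On such inputs $\mathrm{NP}_\infty(\mathbb Z)$ is GapP, the class of differences of $\#\mathrm P$ functions, and $\mathrm{NP}_\infty(\mathbb Z_m)$ consists of the $\#\mathrm P$ functions taken modulo $m$. A language is in $\mathrm{Mod}_p\mathrm P$ if it is the set of inputs on which some $\#\mathrm P$ function is not divisible by $p$.

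**Definition 2 (Counting query).** For a first-order sentence $\beta(\bar X)$ with free relation variables $\bar X$, let $\#\beta(\mathfrak A)$ be the number of interpretations of $\bar X$ that satisfy $\beta$ in $\mathfrak A$. We call $\#\beta$ a *counting query*. It has *width* $s$ if $\beta$ uses only the variables $x_1,\dots,x_s$ and all of $\bar X$ have arity at most $s$.

A *monomial scheme* $\bar w$ for relation variables $\bar Y=Y_1,\dots,Y_t$ assigns to each $Y_j$ an expression $w_j(\bar y_j)$. This is a constant, or a weighted atom whose variables are among the arguments $\bar y_j$ of $Y_j$. Put
$$\bar w^{\bar Y}=\prod_{j}\prod_{\bar a\in Y_j}w_j(\bar a).$$

**Lemma 3 (Normal form).** *A function $f$ is $\mathrm{wESO}[\mathcal R]$-definable if and only if*
$$f(\mathfrak A)=\sum_{\bar Y}c(\mathfrak A,\bar Y)\,\bar w^{\bar Y}\tag{1}$$
*for a monomial scheme $\bar w$ and a counting query $c$ over the Boolean symbols and $\bar Y$.*

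*Over a Boolean vocabulary, the $\mathrm{wESO}[\mathbb Z_m]$-definable functions are the counting queries modulo $m$, and the $\mathrm{wESO}[\mathbb Z]$-definable functions are the differences of counting queries.*

All proofs are in Appendix A. They use the following known facts.

* **(F1)** Every $\#\mathrm P$ function on ordered structures of a fixed vocabulary is a counting query [24].
* **(F2)** Let a solvable permutation group $\Gamma$ be given by generators, together with a string on its domain. In polynomial time one can compute generators for the stabilizer of the string, and a member of its orbit that is the same for all strings in that orbit [4]. We call this member *$\Gamma$-canonical*. We apply this to relations of fixed arity through the action on tuples.
* **(F3)** $\#\mathrm P$ and GapP are closed under products, under sums over strings of polynomial length, and under $g\mapsto\binom gk$ for fixed $k$ [14]. Moreover, $\mathrm P^{\mathrm{Mod}_p\mathrm P}=\mathrm{Mod}_p\mathrm P^{\mathrm{Mod}_p\mathrm P}=\mathrm{Mod}_p\mathrm P$ [7].

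Let $P_{L,p}$ be the standard Sylow $p$-subgroup of the symmetric group on $[L]$. It is a product of iterated wreath products, with generators computable in time polynomial in $L$. Its index $N_{L,p}=L!/|P_{L,p}|$ is prime to $p$.

## 3 Tables and Cores

Suppose that $\mathfrak A$ has an automorphism of order $p$. Relations that it moves fall into orbits of size $p$, so they contribute nothing to a count modulo $p$. We would like to identify the tuples in each orbit and repeat the argument. After this identification, however, a pair is no longer determined by its components. We need objects that allow this and on which formulas can still be evaluated.

Fix a Boolean vocabulary $\mu$ and an integer $s\ge2$. The letters $U,V,V'$ denote subsets of $\{x_1,\dots,x_s\}$.

**Definition 4 (Table).** An *$s$-table* $D$ consists of:

* disjoint non-empty finite sets $D_V$, called *sorts*, with $|D_\emptyset|=1$;
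* a map $\sigma^*\colon D_{V'}\to D_V$ for every map $\sigma\colon V\to V'$, such that $\mathrm{id}^*=\mathrm{id}$ and $(\sigma'\sigma)^*=\sigma^*\sigma'^*$;
* a *label* for each $d\in D_V$, which is a set of atomic $\mu$-formulas, equalities included, with variables in $V$.

The table $T^s(\mathfrak A)$ has as its sorts the sets $A^V$ of assignments. Here $\sigma^*a=a\circ\sigma$, and each assignment is labelled with the atoms it satisfies.

We write $|D|$ for the total number of elements. If $\sigma$ is an inclusion $V\subseteq V'$, we write $e|_V$ for $\sigma^*e$. For $d\in D_V$ we put
$$\mathrm{Ext}(d,V')=\{e\in D_{V'}:e|_V=d\}.$$
A table is *ordered* if its set of elements is $[L]$ for some $L$. Ordered tables, denoted by $\tau$, are ordered structures of a fixed vocabulary and can be given to a machine.

**Definition 5 (Morphism).** A *morphism* $h\colon D\to E$ preserves sorts and labels, commutes with all $\sigma^*$, and maps each $\mathrm{Ext}(d,V')$ *onto* $\mathrm{Ext}(h(d),V')$. The number of morphisms from $D$ to $E$ is $\mathrm{mor}(D,E)$.

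Taking $d\in D_\emptyset$ shows that morphisms are surjective. The bijective ones are the isomorphisms. If $\Gamma\le\mathrm{Aut}(D)$, the $\Gamma$-orbits form a table $D/\Gamma$, and the projection is a morphism. Indeed, if $e|_V=\gamma d$, then $\gamma^{-1}e$ extends $d$. We write $D/\alpha$ for $D/\langle\alpha\rangle$.

**Definition 6 (Core).** A table is *$p$-reduced* if it has no automorphism of order $p$. A *$p$-core* of $D$ is obtained by replacing $D$ with $D/\alpha$, for an automorphism $\alpha$ of order $p$, until the table is $p$-reduced. We write $\mathrm{core}^s_p(\mathfrak A)$ for the $p$-core of $T^s(\mathfrak A)$.

**Proposition 7.** *The $p$-core $C$ of $D$ is unique up to isomorphism. It is the only $p$-reduced table with $\mathrm{mor}(C,E)\equiv\mathrm{mor}(D,E)\pmod p$ for all tables $E$. It is also the $p$-core of $D/\Gamma$ for every $p$-group $\Gamma\le\mathrm{Aut}(D)$.*

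**Example 8 (The two extremes).** The automorphisms of the table of a graph are those of the graph. So the core of a rigid graph is its whole table.

Now take a set of size $n=p^h$ without relations, and write its elements in base $p$. For each pair of entries of an assignment, record whether they are equal and, if not, the highest digit in which they differ and the difference there modulo $p$. These data determine the orbit of the assignment under $P_{n,p}$. For fixed $p$ and $s$, the core therefore has size $(\log n)^{O(1)}$.

**Example 9 (Iteration is needed).** For each $s$, the Cai–Fürer–Immerman construction [8] gives connected non-isomorphic structures $\mathfrak A_0,\mathfrak A_1$ whose automorphism groups $\Gamma_0,\Gamma_1$ are $2$-groups and satisfy $T^s(\mathfrak A_0)/\Gamma_0\cong T^s(\mathfrak A_1)/\Gamma_1$; see [16, Section 5].

The disjoint union of the two structures has automorphism group $\Gamma_0\times\Gamma_1$. After this whole group has been factored out, the table has a new involution, which exchanges the two components. So the core can be a proper quotient of the table of Sylow orbits.

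Cores play the role that pebble games play for finite-variable logics.

**Theorem 10.** *For $\mu$-structures $\mathfrak A$ and $\mathfrak B$, we have $\mathrm{core}^s_p(\mathfrak A)\cong\mathrm{core}^s_p(\mathfrak B)$ if and only if all counting queries of width $s$ agree modulo $p$ on $\mathfrak A$ and $\mathfrak B$.*

## 4 A Fagin Theorem over $\mathbb Z_m$

Let $\mathcal K$ be any class of $\mu$-structures, for instance the class of all of them. A function $g$ on ordered $s$-tables *computes $f$ from $p$-cores* on $\mathcal K$ if $g(\tau)=f(\mathfrak A)$ whenever $\mathfrak A\in\mathcal K$ and $\tau\cong\mathrm{core}^s_p(\mathfrak A)$. Resource bounds for $g$ refer to the size of $\tau$. We can now state our main result.

**Theorem 11.** *Let $\mu$ be Boolean, let $q=p^e$, and let $f\colon\mathcal K\to\mathbb Z_q$. The following are equivalent.*

1. *Some $\mathrm{wESO}[\mathbb Z_q]$-sentence defines $f$ on $\mathcal K$.*
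2. *For some $s$, a function in $\mathrm{NP}_\infty(\mathbb Z_q)$ computes $f$ from $p$-cores on $\mathcal K$.*

*For any $m\ge2$, a function $f\colon\mathcal K\to\mathbb Z_m$ is $\mathrm{wESO}[\mathbb Z_m]$-definable if and only if $f\bmod q$ satisfies (2) for every maximal prime power $q$ dividing $m$.*

The harder direction is from (2) to (1). We do not construct the core inside the logic. Instead, the sentence sums over *all* ordered quotients of $T^s(\mathfrak A)$. By Proposition 7, the sum has the same value modulo $p$ on the core. We choose the summands by an inversion formula so that the proper quotients of the core cancel. It remains to give the orderings of the core itself total weight $1$. This is possible because the core is $p$-reduced.

## 5 A Fagin Theorem over $\mathbb Z$

Over $\mathbb Z$ nothing cancels, but symmetry still constrains the values. Let $g(D)$ count the interpretations that satisfy a formula on $D$. Then $g(D/\alpha)$ counts those fixed by $\alpha$. By Burnside's lemma, the average of these numbers over a group is a number of orbits. We show that an effective version of this constraint is also sufficient.

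**Definition 12 (Burnside average).** Let $g$ be an isomorphism-invariant integer function on $s$-tables. Its *Burnside average* is
$$B_g(D,\Gamma)=\frac1{|\Gamma|}\sum_{\alpha\in\Gamma}g(D/\alpha).$$
The arguments are an ordered table $D$ and generators of a group $\Gamma\le\mathrm{Aut}(D)$ of prime-power order. The prime is not fixed, and the trivial group is allowed.

**Theorem 13.** *Let $\mu$ be Boolean. A function $f\colon\mathcal K\to\mathbb Z$ is $\mathrm{wESO}[\mathbb Z]$-definable if and only if there are $s$ and an isomorphism-invariant integer function $g$ on $s$-tables such that*

1. *$f(\mathfrak A)=g(T^s(\mathfrak A))$ for all $\mathfrak A\in\mathcal K$, and*
2. *$B_g$ is integer-valued and belongs to $\mathrm{NP}_\infty(\mathbb Z)=\mathrm{GapP}$.*

For example, $f(\mathfrak A)=2^{|A|}$ extends to $g(D)=2^{|D_{\{x_1\}}|}$. For a $p$-cycle acting on a $p$-element set, integrality says that $p$ divides $2^p+2(p-1)$.

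The subring generated by $1$ in a commutative ring is $\mathbb Z$ or some $\mathbb Z_m$. Lemma 3 therefore extends both theorems.

**Corollary 14.** *Let $\mathcal R$ be a commutative ring of characteristic $m$, and allow weighted input relations. A function is $\mathrm{wESO}[\mathcal R]$-definable on all finite structures if and only if it has a representation (1) whose coefficient function $c$ satisfies the condition of Theorem 13 if $m=0$, or the condition of Theorem 11 for $\mathbb Z_m$ if $m>0$.*

## 6 Relation to Fixed-Point Logics with Modular Quantifiers

**An Abiteboul–Vianu theorem.** Following [15], let $\mathsf M_p\bar X\,\varphi$ say that the number of interpretations of $\bar X$ satisfying $\varphi$ is not divisible by $p$. Let $\mathrm{IFP}[p]$ and $\mathrm{PFP}[p]$ extend first-order logic by this quantifier and by simultaneous inflationary, respectively partial, fixed points. Parameters and arbitrary nesting are allowed.

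**Theorem 15.** *For a property $Q$ of structures in a class $\mathcal K$ over a Boolean vocabulary, the following are equivalent.*

1. *$Q$ is definable in $\mathrm{IFP}[p]$.*
2. *$Q$ is definable by a sentence $\mathsf M_p\bar X\,\beta$ with $\beta$ first-order.*
3. *The characteristic function of $Q$ is $\mathrm{wESO}[\mathbb Z_p]$-definable.*
4. *For some $s$, $Q$ can be decided from $p$-cores in $\mathrm{Mod}_p\mathrm P$.*

*Moreover, $Q$ is definable in $\mathrm{PFP}[p]$ if and only if, for some $s$, it can be decided from $p$-cores in $\mathrm{PSPACE}$.*

**Corollary 16.** *$\mathrm{IFP}[p]$ and $\mathrm{PFP}[p]$ define the same properties of finite structures if and only if $\mathrm{Mod}_p\mathrm P=\mathrm{PSPACE}$.*

**The one-prime logic.** For a graph $\mathfrak A$ on $n$ vertices, let $\mathfrak A^+$ be its disjoint union with $([n],<)$, with a predicate marking the numbers. The logic $\mathcal L_p$ of [15] is the two-sorted form of $\mathrm{IFP}[p]$ on these structures, with one relation bound at a time.

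Its formulas translate to $\mathrm{IFP}[p]$ by relativization. Conversely, a sentence as in Theorem 15(2) translates to $\mathcal L_p$: split the relations by sorts and merge the pieces using numerical tags, treating finitely many small sizes separately. Hence *$\mathcal L_p$ defines exactly the graph properties that, for some $s$, can be decided in $\mathrm{Mod}_p\mathrm P$ from $\mathrm{core}^s_p(\mathfrak A^+)$.*

In the non-uniform setting we can separate the complexity condition from the invariance condition. A *numerical predicate* is an arbitrary family of relations of one fixed arity, one on each $[n]$.

**Theorem 17.** *A graph property $Q$ is definable in $\mathcal L_p$ with numerical predicates if and only if*

1. *$Q\in\mathrm{Mod}_p\mathrm P/\mathrm{poly}$, and*
2. *for some $s$, whether $\mathfrak A$ has $Q$ depends only on the isomorphism type of $\mathrm{core}^s_p(\mathfrak A^+)$.*

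*If $\mathrm{NP}\subseteq\mathrm{Mod}_p\mathrm P$, the same holds without numerical predicates and with $\mathrm{Mod}_p\mathrm P$ in (1).*

A formula with two free number variables *canonizes* a class of graphs if, on every member, it defines an isomorphic graph on $[n]$. A class has *bounded Weisfeiler–Leman dimension* if, for some $k$, the $k$-variable logic with counting distinguishes each member from all non-isomorphic graphs.

**Theorem 18.**

1. *Let $\mathcal C\in\mathrm{Mod}_p\mathrm P$ be a class of graphs closed under isomorphism. Then $\mathcal L_p$ canonizes $\mathcal C$ if and only if, for some $s$, non-isomorphic members $\mathfrak A$ of $\mathcal C$ have non-isomorphic cores $\mathrm{core}^s_p(\mathfrak A^+)$.*
2. *$\mathcal L_p$ canonizes every class of bounded Weisfeiler–Leman dimension and captures $\mathrm{Mod}_p\mathrm P$ on it.*

Part (2) covers every class with an excluded minor [17]. Already for trees, the Sylow subgroups have bases of unbounded size, so the sufficient condition of [15] does not apply.

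## 7 Conclusion

Without an order, weighted existential second-order logic over $\mathbb Z_{p^e}$ still corresponds to polynomial-time SRTMs, provided that the machine receives the $p$-core as its input. Over $\mathbb Z$, the correspondence is given by Burnside averages. Together these results describe the logic over every commutative ring in terms of coefficient functions.

**Outlook.** Both inversion arguments use subtraction, and we do not obtain a characterization over $\mathbb N$. We also leave open whether the uniform part of Theorem 17 holds without a complexity assumption.

## A Appendix: Proofs

### A.1 The normal form

**Proof of Lemma 3.** Every function (1) is definable, because the factor belonging to $Y_j$ is the value of
$${\textstyle\bigotimes}\bar y_j.\big(\neg Y_j(\bar y_j)\oplus(Y_j(\bar y_j)\otimes w_j(\bar y_j))\big).$$

Conversely, we bring every formula, possibly with free variables, into the form $\bigoplus\bar X\bigoplus\bar Y.(\beta\otimes\bar w^{\bar Y})$, where the free variables occur only in $\beta$. We proceed by induction and keep bound relation variables distinct.

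* A Boolean formula already has this form.
* For a constant $r$, use a nullary $Y$ with weight $r$ and require it to be true. For $W(\bar x)$, use the weight $W(\bar y)$ and require $Y=\{\bar x\}$.
* For a product, conjoin the two Boolean formulas.
* For a sum, a new nullary variable selects a summand. Require the Boolean formula of that summand, and require the bound relations of the other summand to be empty.
* For $\bigoplus X$, add $X$ to $\bar X$. For $\bigoplus x$, represent $x$ by a unary singleton relation.
* For $\bigotimes x$, give every bound relation $x$ as an additional argument and quantify $x$ universally in $\beta$. The new relations encode one choice of the old relations for each element. Distributivity gives the equivalence.

Now let $c$ count the interpretations of $\bar X$.

Over $\mathbb Z_m$, every constant is a sum of true Boolean formulas. For a Boolean vocabulary, $\bar Y$ can therefore be taken empty. Over $\mathbb Z$, only the constant $-1$ is needed, so the monomial is $\prod_j(-1)^{|Y_j|}$. The recurrence for derangements says that $(-1)^k$ is the number of permutations of a $k$-set without a fixed point, minus the number with exactly one fixed point. Both kinds of permutations of $Y_j$ are first-order describable relations. Expanding the product gives a difference of counting queries. The converse inclusions are immediate. ∎

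### A.2 Tables

A *congruence* of $D$ is an equivalence relation $\theta$ with three properties:

* it relates only elements of the same sort and label;
* it is compatible with all $\sigma^*$;
* if $d\mathrel\theta d'$, every element of $\mathrm{Ext}(d,V')$ is related to some element of $\mathrm{Ext}(d',V')$.

By Definition 5, congruences are exactly the kernels of morphisms. We write $\mathrm{Con}(D)$ for the set of congruences and $D/\theta$ for the quotient table.

Let $h\colon D\to E$ and $h'\colon D\to E'$ be morphisms with $\ker h\subseteq\ker h'$. The induced map $E\to E'$ sends $\mathrm{Ext}(hd,V')=h(\mathrm{Ext}(d,V'))$ onto $\mathrm{Ext}(h'd,V')$, so it is a morphism. Consequently, the congruences of $D/\theta$ correspond to the congruences of $D$ that contain $\theta$.

**Proof of Proposition 7.** Let $\alpha\in\mathrm{Aut}(D)$ have order $p$. It acts on the morphisms $D\to E$ by precomposition. The fixed morphisms are those that factor through $D/\alpha$, and all other orbits have size $p$. Thus $\mathrm{mor}(D,E)\equiv\mathrm{mor}(D/\alpha,E)$. By iteration, every $p$-core satisfies the stated congruences.

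Suppose that $p$-reduced tables $C$ and $C'$ both satisfy them. Then
$$\mathrm{mor}(C',C)\equiv\mathrm{mor}(C,C)=|\mathrm{Aut}(C)|\not\equiv0\pmod p$$
by Cauchy's theorem. So there is a morphism $C'\to C$, and by symmetry there is one in the other direction. Both are surjective, hence bijective.

Finally, a $p$-group $\Gamma$ has a subnormal series with factors of order $p$. So $D/\Gamma$ is reached from $D$ by successive quotients by automorphisms of order $1$ or $p$. ∎

We now evaluate a formula $\beta(\bar X)$ of width $s$ on a table $D$. An $r$-ary variable $X$ is interpreted by a subset of $D_{\{x_1,\dots,x_r\}}$. A formula with free variables in $V$ is evaluated at $d\in D_V$ as follows.

* A $\mu$-atom holds if it belongs to the label of $d$.
* An atom $X(z_1,\dots,z_r)$ holds if $\sigma^*d\in X$, where $\sigma(x_i)=z_i$.
* Boolean connectives have their usual meaning.
* $\exists x\,\psi$ holds if $\psi$ holds at some element of $\mathrm{Ext}(d|_{V\setminus\{x\}},V\cup\{x\})$.

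Let $\#\beta(D)$ count the interpretations that satisfy $\beta$ at the element of $D_\emptyset$. This is an isomorphism-invariant $\#\mathrm P$ function, and $\#\beta(T^s(\mathfrak A))=\#\beta(\mathfrak A)$.

**Lemma 19.** *$\mathrm{Aut}(D)$ permutes the interpretations that satisfy $\beta$ on $D$, and an automorphism $\alpha$ fixes exactly $\#\beta(D/\alpha)$ of them. In particular, $\#\beta$ agrees modulo $p$ on $D$ and on its $p$-core.*

*Proof.* Let $h\colon D\to E$ be a morphism. A formula holds at $d$ under $h^{-1}(\bar X)$ if and only if it holds at $h(d)$ under $\bar X$. This follows by induction on the formula; the quantifier step uses that $h$ maps sets of extensions onto sets of extensions.

For automorphisms, this gives the first claim. For the projection to $D/\alpha$, it gives the second, since the fixed interpretations are exactly the preimages. If $\alpha$ has order $p$, the other interpretations lie in orbits of size $p$. ∎

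**Proof of Theorem 10.** Lemma 19 gives the forward direction. For the converse, by Proposition 7 it suffices to show that $\mathfrak A\mapsto\mathrm{mor}(T^s(\mathfrak A),E)$ is a counting query of width $s$ for each fixed table $E$.

For $d\in E_V$, introduce a $|V|$-ary variable $X_d$ for the preimage of $d$. Write $X_d(V)$ for its atom on the variables of $V$, listed in increasing order. Require that the $X_d$ with $d\in E_V$ partition $A^V$, and that the tuples in $X_d$ have the label of $d$. Add the universal closures of
$$X_e(V')\to X_{\sigma^*e}(\sigma V)\qquad\text{and}\qquad X_d(V)\to\exists(V'\setminus V)\,X_e(V').$$
The first formula is taken for all $\sigma\colon V\to V'$ and $e\in E_{V'}$, where $\sigma V$ is the list of images of the variables. The second is taken for all $e\in\mathrm{Ext}(d,V')$. These conditions restate Definition 5 with $s$ variables. ∎

The next lemma sums over all target tables with a single sentence.

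**Lemma 20.** *If $u$ is a $\#\mathrm P$ function on ordered $s$-tables, then*
$$\mathfrak A\mapsto\sum_\tau\mathrm{mor}(T^s(\mathfrak A),\tau)\,u(\tau)$$
*is a counting query. The sum ranges over all ordered $s$-tables.*

*Proof.* Let $D=T^s(\mathfrak A)$, which is the disjoint union of the sets $A^V$. A relation of fixed arity on $D$ is a fixed finite family of relations on $A$. A quantifier over $D$ is a finite combination of blocks of quantifiers over $A$.

A morphism is surjective, so as a map onto $[L]$ it determines its ordered target. The pairs $(\tau,h\colon D\to\tau)$ therefore correspond bijectively to the total preorders $\preceq$ on $D$ whose associated equivalence $\theta$ is a congruence. This is a first-order condition on $\preceq$.

By (F1), we have $u=\#\psi$ for some $\psi(\bar Z)$ in the vocabulary of ordered tables. Relations on $\tau$ correspond bijectively to relations on $D$ that are closed under $\theta$ in each argument. Translate $\psi$ to $D$ by reading equality as $\theta$ and the order as $\preceq$. Now count the pairs $(\preceq,\bar Z)$ in which $\preceq$ is as above, $\bar Z$ is closed under $\theta$, and the translated formula holds. ∎

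### A.3 Proof of Theorem 11

**The case $q=p$.** If (1) holds, then $f=\#\beta\bmod p$ by Lemma 3. By Lemma 19, the function $\tau\mapsto\#\beta(\tau)\bmod p$ computes $f$ from $p$-cores, for every sufficiently large $s$.

Suppose conversely that $g$ witnesses (2). We calculate in $\mathbb Z_p$. For an ordered table $\tau$ with $L$ elements, put
$$\omega(\tau)=\begin{cases}N_{L,p}^{-1}&\text{if $\tau$ is $P_{L,p}$-canonical,}\\0&\text{otherwise.}\end{cases}$$
By (F2), this is computable in polynomial time. For a table $C$ and a bijection $\lambda\colon C\to[L]$, let $\lambda C$ be the resulting ordered table. We claim that
$$\sum_{\lambda\colon C\to[L]}\omega(\lambda C)=1\qquad\text{if $C$ is $p$-reduced.}\tag{2}$$

The bijections fall into $N_{L,p}$ cosets $P_{L,p}\lambda$. The stabilizer of $\lambda C$ in $P_{L,p}$ is a $p$-group of automorphisms, so it is trivial. The members of a coset thus give pairwise distinct tables, and these form one orbit. Exactly one of them is canonical. This proves (2).

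Define $u$ by recursion on the size of the table:
$$u(\tau)=\omega(\tau)\Big(g(\tau)-\sum_{|\tau'|<|\tau|}\mathrm{mor}(\tau,\tau')\,u(\tau')\Big).\tag{3}$$
Unfolding the recursion gives
$$u(\tau)=\sum_{\tau=\tau_0\to\tau_1\to\dots\to\tau_t}(-1)^t\,\omega(\tau_0)\cdots\omega(\tau_t)\,g(\tau_t).\tag{4}$$
The sum ranges over all sequences of $t\ge0$ morphisms between ordered tables of strictly decreasing size. Such a sequence has polynomial length and can be checked in polynomial time. By (F3), $u$ is a $\#\mathrm P$ function taken modulo $p$.

Let $\mathfrak A\in\mathcal K$, let $C=\mathrm{core}^s_p(\mathfrak A)$, and put
$$L=|C|,\qquad S=\sum_{|\tau'|<L}\mathrm{mor}(C,\tau')\,u(\tau').$$
There are no morphisms from $C$ to larger tables. The morphisms to ordered tables of size $L$ are exactly the bijections $\lambda\colon C\to\lambda C$. Moreover, $g(\lambda C)=f(\mathfrak A)$ for all $\lambda$. Using Proposition 7, then (3), then (2), we obtain
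$$\begin{aligned}\sum_\tau\mathrm{mor}(T^s(\mathfrak A),\tau)\,u(\tau)&=\sum_\tau\mathrm{mor}(C,\tau)\,u(\tau)\\&=S+\sum_\lambda\omega(\lambda C)\big(f(\mathfrak A)-S\big)=f(\mathfrak A).\end{aligned}\tag{5}$$
By Lemma 20, $f$ is definable.

**Prime powers.** We use binomial coefficients to extract digits, as in [7]. Without an order, this requires an encoding of unordered sets of relations.

**Lemma 21.** *If $h$ is a counting query and $k\ge1$ is fixed, then $\binom hk$ is a counting query.*

*Proof.* Let $h=\#\beta$, with relation variables $\bar X$. A *literal* is an expression $X_j(\bar a)$ or $\neg X_j(\bar a)$, where $\bar a$ is a tuple of elements. For a set $\mathcal S$ of $k$ interpretations of $\bar X$, let $Z(\mathcal S)$ be the set of $k$-tuples of literals that are jointly true in some member of $\mathcal S$. This is a fixed finite family of relations, one for each choice of symbols and signs.

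The encoding is injective. If an interpretation is not in $\mathcal S$, choose for each member of $\mathcal S$ a literal that is false in that member and true in the interpretation. The resulting tuple lies outside $Z(\mathcal S)$. Hence $\mathcal S$ consists exactly of the interpretations all of whose true $k$-tuples lie in $Z(\mathcal S)$.

Similarly, each member of $\mathcal S$ is singled out among the members by $k-1$ literals $\ell_1,\dots,\ell_{k-1}$. Its relations are then
$$X_j=\{\bar a:(\ell_1,\dots,\ell_{k-1},X_j(\bar a))\in Z(\mathcal S)\}.$$
The following condition on $Z$ is therefore first-order: there are $k$ lists of $k-1$ literals such that the interpretations obtained from $Z$ by this rule are distinct, satisfy $\beta$, and form a set $\mathcal S$ with $Z=Z(\mathcal S)$. Exactly $\binom hk$ families $Z$ satisfy it. ∎

Let $q=p^e$, and consider the integer polynomial
$$\Pi(z_0,\dots,z_{e-1})=\sum_{j<e}p^j\sum_{a<p}a\,\big(1-(z_j-a)^{p-1}\big)^q.$$
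Modulo $q$, the last factor is $1$ if $z_j\equiv a\pmod p$, and $0$ otherwise. So $\Pi$ gives, modulo $q$, the number whose base-$p$ digits are the residues of the $z_j$ modulo $p$. By Lucas's theorem, the $j$-th digit of $h\in\mathbb N$ is $\binom h{p^j}\bmod p$.

If (1) holds, Lemmas 3 and 21 show that each digit of $f$ is definable over $\mathbb Z_p$. By the case $q=p$, these digits are computed modulo $p$ from $p$-cores by $\#\mathrm P$ functions, with a common $s$. Applying $\Pi$ to these functions gives (2).

If (2) holds, then by (F3) each digit of $f$ satisfies (2) over $\mathbb Z_p$. So each digit is a counting query modulo $p$. Applying $\Pi$ to these counting queries gives (1).

**General $m$.** By Lemma 3, a definition over $\mathbb Z_m$ gives one over each $\mathbb Z_q$ with $q\mid m$. Conversely, the Chinese remainder theorem combines counting queries for the maximal prime powers into a fixed linear combination that equals $f$ modulo $m$. ∎

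### A.4 Proofs of Theorem 13 and Corollary 14

**Necessity.** By Lemma 3 and the linearity of $B_g$ in $g$, it suffices to treat $f=\#\beta$. Take $g(D)=\#\beta(D)$. By Lemma 19 and Burnside's lemma, $B_g(D,\Gamma)$ is the number of $\Gamma$-orbits of satisfying interpretations. A machine can guess an interpretation and check that it is satisfying and $\Gamma$-canonical. By (F2), this puts $B_g$ in $\#\mathrm P$.

**Sufficiency.** Let $g$ satisfy the two conditions. By recursion on size, there is a unique isomorphism-invariant integer function $H$ on tables with
$$g(D)=\sum_{\theta\in\mathrm{Con}(D)}H(D/\theta).\tag{6}$$
For arguments $(D,\Gamma)$ of $B_g$, put $K(D,\Gamma)=H(D)/|\Gamma|$. We first show that this rational-valued function is integer-valued and in GapP.

For $\theta\in\mathrm{Con}(D)$, let $\Gamma_\theta$ be the stabilizer of $\theta$ in $\Gamma$. Let $\Delta_\theta$ consist of those $\alpha\in\Gamma$ with $\alpha d\mathrel\theta d$ for all $d$. Then $\Delta_\theta$ is the kernel of the action of $\Gamma_\theta$ on $D/\theta$. So $\Gamma^\theta=\Gamma_\theta/\Delta_\theta$ is a subgroup of $\mathrm{Aut}(D/\theta)$ of prime-power order.

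The congruences of $D/\alpha$ correspond to those $\theta$ with $\alpha\in\Delta_\theta$. Therefore (6) gives
$$B_g(D,\Gamma)=\sum_{\theta\in\mathrm{Con}(D)}\frac{|\Delta_\theta|}{|\Gamma|}\,H(D/\theta).$$
The summand is constant on the $\Gamma$-orbit of $\theta$, and this orbit has size $|\Gamma|/|\Gamma_\theta|$. Hence
$$B_g(D,\Gamma)=\sum_{\theta\ \Gamma\text{-canonical}}K(D/\theta,\Gamma^\theta).\tag{7}$$
Here we order $D/\theta$ by the least elements of its classes.

The equality relation contributes $K(D,\Gamma)$ to (7). Every other term involves a smaller table. Solving for $K(D,\Gamma)$ and unfolding, we obtain
$$K(D,\Gamma)=\sum(-1)^t\,B_g(D_t,\Gamma_t).$$
The sum ranges over all sequences $\theta_0,\dots,\theta_{t-1}$, with $t\ge0$, subject to the following conditions:

* $(D_0,\Gamma_0)=(D,\Gamma)$;
* $\theta_i$ is a $\Gamma_i$-canonical congruence of $D_i$ other than equality;
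* $(D_{i+1},\Gamma_{i+1})=(D_i/\theta_i,\Gamma_i^{\theta_i})$.

We have $t<|D|$. By (F2), each step can be checked and carried out in polynomial time. The usual Schreier–Sims reduction keeps the generating sets polynomial in $|D|$. Thus $K\in\mathrm{GapP}$ by (F3).

Next we distribute $H(E)$ over the orderings of a table $E$. Every table has at least two elements. For $L\ge2$, the numbers $N_{L,p}$ with $p\le L$ have greatest common divisor $1$: a common prime divisor $\ell$ would be at most $L$, but $\ell\nmid N_{L,\ell}$. The extended Euclidean algorithm gives, in time polynomial in $L$, integers $z_{L,p}$ with
$$\sum_{p\le L}z_{L,p}\,N_{L,p}=1.$$
For an ordered table $\tau$ of size $L$, define
$$u(\tau)=\sum_{\substack{p\le L\\ \tau\text{ is }P_{L,p}\text{-canonical}}}z_{L,p}\;K\big(\tau,\ P_{L,p}\cap\mathrm{Aut}(\tau)\big).$$
By (F2) and (F3), $u\in\mathrm{GapP}$.

Let $E$ be a table of size $L$, and fix $p$. The members of a coset $P_{L,p}\lambda$ of bijections $E\to[L]$ produce exactly one canonical table $\tau$. They produce it $|P_{L,p}\cap\mathrm{Aut}(\tau)|$ times. So the terms for $p$ contribute $z_{L,p}H(E)$ on each coset, and
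$$\sum_\lambda u(\lambda E)=\sum_{p\le L}z_{L,p}\,N_{L,p}\,H(E)=H(E).$$

A morphism from $D$ to an ordered table is a congruence $\theta$ together with an ordering $\lambda$ of $D/\theta$. By (6),
$$\sum_\tau\mathrm{mor}(D,\tau)\,u(\tau)=\sum_{\theta\in\mathrm{Con}(D)}H(D/\theta)=g(D).$$
Take $D=T^s(\mathfrak A)$, write $u$ as a difference of $\#\mathrm P$ functions, and apply Lemma 20 to both. ∎

**Proof of Corollary 14.** A definable function has a representation (1) in which $c$ is a counting query. This $c$ is definable over the subring generated by $1$, so it satisfies the relevant condition. Conversely, any $c$ satisfying that condition is definable over this subring, and hence over $\mathcal R$. Multiply its sentence by the monomial and sum over $\bar Y$. ∎

### A.5 Fixed-point logics

**Lemma 22.** *Every $\mathrm{IFP}[p]$-sentence can, for some $s$, be decided from $p$-cores in $\mathrm{Mod}_p\mathrm P$. The same holds for $\mathrm{PFP}[p]$ and $\mathrm{PSPACE}$.*

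*Proof.* We extend the semantics on tables. The invariance argument adapts the preservation lemma of [15] to tables, so that it can be iterated.

*Semantics.* Rename variables so that none is bound twice. Give each relation variable $X$ its own tuple $\bar y_X$ of argument variables. For a fixed-point variable these are the variables bound by the operator; otherwise they are fresh. Choose $s$ large enough for all variables. The *context* of a subformula is the set of first-order variables in whose scope it lies. Let $U_X$ be the context of the subformula that binds $X$.

We evaluate a subformula with context $V$ at an element $d\in D_V$. Each relation variable $X$ in scope has as its value a subset of
$$F_X(d)=\mathrm{Ext}(d|_{U_X},\,U_X\cup\bar y_X).$$
The atom $X(\bar z)$ tests whether $\sigma^*d$ belongs to this value, where $\sigma$ fixes $U_X$ and sends $\bar y_X$ to $\bar z$. Other atoms, connectives and first-order quantifiers are treated as before. The quantifier $\mathsf M_p\bar X$ counts tuples of values. A fixed-point operator iterates on subsets of the sets $F_X(d)$, evaluating its bodies at their elements. On $T^s(\mathfrak A)$, the set $F_X(d)$ is a copy of $A^{|\bar y_X|}$, so this is the usual semantics.

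*Complexity.* By induction on the formula and (F3), evaluation is in $\mathrm{Mod}_p\mathrm P$ for $\mathrm{IFP}[p]$. Here we use that inflationary iterations have polynomially many stages. For $\mathrm{PFP}[p]$, polynomial space suffices.

*Invariance.* Satisfaction is preserved by automorphisms. Let $\Gamma\le\mathrm{Aut}(D)$ have order $p$, and let $\pi\colon D\to D/\Gamma$ be the projection. The *lift* of a subset of $F_X(\pi d)$ is its preimage in $F_X(d)$. Lifting is injective, since $\pi$ is a morphism. We claim that a formula holds at $\pi d$ under given values if and only if it holds at $d$ under their lifts.

The first-order cases are as in Lemma 19. For a fixed-point operator, the induction hypothesis shows that each stage on $D$ is the lift of the corresponding stage on $D/\Gamma$. The two iterations therefore converge together, to corresponding limits.

Consider $\mathsf M_p\bar X\,\psi$ at $d$. The stabilizer $\Gamma_d$ preserves the lifted values of the outer relation variables. Hence it permutes the values of $\bar X$ that satisfy $\psi$, and modulo $p$ only the fixed values count. Let $X$ be one of $\bar X$. If $e$ and $\gamma e$ both belong to $F_X(d)$, then both restrict to $d$, so $\gamma\in\Gamma_d$. The $\Gamma_d$-orbits in $F_X(d)$ are thus the fibres of $\pi$ on this set. So the fixed values are exactly the lifts, and the induction hypothesis for $\psi$ proves the claim.

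It follows that a sentence has the same truth value on a table and on its $p$-core. ∎

**Proof of Theorem 15.** The implication from (2) to (1) is trivial, and Lemma 22 leads from (1) to (4). Raising to the power $p-1$ shows that characteristic functions of $\mathrm{Mod}_p\mathrm P$ languages lie in $\mathrm{NP}_\infty(\mathbb Z_p)$. So Theorem 11 leads from (4) to (3). Lemma 3 leads from (3) to (2).

For $\mathrm{PFP}[p]$, one direction is Lemma 22. For the other, let $g$ compute the characteristic function of $Q$ from $p$-cores in polynomial space. Define $u$ by (3), with values in $\{0,\dots,p-1\}$. By (4), it is computable in polynomial space, and (5) still holds.

Partial fixed-point logic captures PSPACE on ordered structures [19]. So for each $j<p$, some sentence of that logic expresses $u(\tau)>j$. Translate these sentences as in Lemma 20, and encode $j$ by nullary variables. One quantifier $\mathsf M_p$ then counts the pairs $(\preceq,j)$ for which the ordered quotient $\tau$ satisfies $u(\tau)>j$. By (5), this defines $Q$. ∎

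**Proof of Corollary 16.** If the two complexity classes coincide, so do the two logics, by Theorem 15. Conversely, $\mathrm{PFP}[p]$ defines all PSPACE properties of ordered structures, and every $\mathrm{IFP}[p]$-sentence can be evaluated in $\mathrm{Mod}_p\mathrm P$. ∎

### A.6 The one-prime logic

**Lemma 23.**

1. *With a $\mathrm{Mod}_p\mathrm P$ oracle, the following tasks take polynomial time: testing isomorphism of tables; computing the $p$-core of a table; and computing $\mathrm{core}^s_p(\mathfrak A)$ from $\mathrm{core}^{s'}_p(\mathfrak A)$ for fixed $s\le s'$.*
2. *Let $\mathfrak B$ expand $\mathfrak A^+$ by relations of arity at most $s$ on the numbers $[n]$. Then $\mathrm{core}^s_p(\mathfrak B)$ has at least $n$ elements, and it is determined by $\mathrm{core}^s_p(\mathfrak A^+)$ and the added relations. Conversely, $n$, the added relations and $\mathrm{core}^s_p(\mathfrak A^+)$ can be computed from it in polynomial time.*

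*Proof.* (1) Graph isomorphism is in $\mathrm{SPP}\subseteq\mathrm{Mod}_p\mathrm P$ [3]. By the usual encoding of structures as graphs, an isomorphism oracle tests isomorphism of tables and yields generators for their automorphism groups [21]. An element of order $p$ in a permutation group, if one exists, can be found in polynomial time [18]. So the core can be computed.

For the last task, discard all sorts that involve a variable outside $x_1,\dots,x_s$. The resulting table arises from $T^s(\mathfrak A)$ through quotients by automorphisms of order $1$ or $p$. Its $p$-core is therefore $\mathrm{core}^s_p(\mathfrak A)$.

(2) Call a table element *numerical* if its label marks all its variables as numbers. The numerical elements of $T^s(\mathfrak A^+)$ form a copy of $T^s([n],<)$, which is rigid. By induction along a reduction to the core, every automorphism fixes these elements, and they are never merged.

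The truth of a new atom at $d$ depends only on the restriction of $d$ to the variables of that atom. If this restriction is not numerical, the atom is false. Thus every automorphism in the reduction preserves the new labels, and the same reduction produces $\mathrm{core}^s_p(\mathfrak B)$. The two cores differ only in these labels. The numerical part, with its order, identifies $n$ and each tuple of numbers. All claims follow. ∎

**Proof of Theorem 17.** Suppose that $Q$ is definable. Direct evaluation, with the numerical predicates as advice, gives (1). Lemmas 22 and 23(2) give (2).

Conversely, assume (1) and (2), and fix $s$ as in (2). We describe how to decide $Q$ from an ordered copy $E$ of $\mathrm{core}^s_p(\mathfrak A^+)$. First read off $n$. Then search for:

* a graph $\mathfrak B$ on $[n]$;
* a sequence of quotients of $T^s(\mathfrak B^+)$ by automorphisms of order $p$;
* an isomorphism from the last quotient to $E$.

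This is an NP search problem, and a copy of $\mathfrak A$ provides a solution. Since $E$ is $p$-reduced, every solution satisfies $\mathrm{core}^s_p(\mathfrak B^+)\cong E$. By (2), it then suffices to test whether $\mathfrak B$ has $Q$.

The Valiant–Vazirani reduction [26], with amplification and (F3), gives $\mathrm{NP}\subseteq\mathrm{Mod}_p\mathrm P/\mathrm{poly}$. So prefix search and the final test take polynomial time with a $\mathrm{Mod}_p\mathrm P$ oracle and advice. All input lengths involved are bounded by a polynomial in $n$. The advice can therefore be taken to depend only on $n$.

Encode the advice as a numerical predicate, treating $n=1$ separately. Choose $s'\ge s$ at least as large as the arity of this predicate. By Lemma 23, the $s'$-core of the expanded structure yields both the advice and $E$. By (F3) and Theorem 15, $Q$ is definable.

If $\mathrm{NP}\subseteq\mathrm{Mod}_p\mathrm P$ and $Q\in\mathrm{Mod}_p\mathrm P$, the same procedure needs no advice. ∎

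**Proof of Theorem 18.** We represent free number variables by singleton predicates. By Lemmas 22 and 23(2), a relation on the numbers that is defined by an $\mathcal L_p$-formula depends only on $\mathrm{core}^s_p(\mathfrak A^+)$, for some $s$. Applied to a canonizing formula, this proves the forward direction of (1).

For the converse we prove a more general claim.

*Claim. Let $\mathcal C\subseteq\mathcal C'$, where $\mathcal C'\in\mathrm{Mod}_p\mathrm P$ is closed under isomorphism. Suppose that, for some $s$, each $\mathfrak A\in\mathcal C$ is determined among the members of $\mathcal C'$ by $\mathrm{core}^s_p(\mathfrak A^+)$. Then $\mathcal L_p$ canonizes $\mathcal C$.*

By [15], graphs have a canonical form $\kappa$ that is computable in polynomial time with a $\mathrm{Mod}_p\mathrm P$ oracle. Given the core of $(\mathfrak A^+,\{i\},\{j\})$, recover $n$, $i$, $j$ and $E=\mathrm{core}^s_p(\mathfrak A^+)$. Count the graphs $\mathfrak B$ on $[n]$ such that
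$$\mathfrak B\in\mathcal C',\qquad\kappa(\mathfrak B)=\mathfrak B,\qquad\mathrm{core}^s_p(\mathfrak B^+)\cong E,\qquad\{i,j\}\text{ is an edge of }\mathfrak B.$$
For $\mathfrak A\in\mathcal C$, only $\kappa(\mathfrak A)$ satisfies the first three conditions. So the count is the $(i,j)$-entry of its adjacency matrix. By Lemma 23(1) and (F3), this entry can be decided in $\mathrm{Mod}_p\mathrm P$. Theorem 15 gives a canonizing formula, which proves the claim. Taking $\mathcal C'=\mathcal C$ completes (1).

For (2), we first show that $\mathcal L_p$ can determine the size of a definable set $S$ of vertices. A *grouping* of $S$ is a sequence of partial equivalence relations $E_0,\dots,E_{n-1}$ satisfying the following conditions, where $E_n=\emptyset$:

* $E_0$ is equality on $S$;
* each $E_{i+1}$-class is a union of exactly $p$ classes of $E_i$;
* fewer than $p$ classes of $E_i$ lie outside the domain of $E_{i+1}$.

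These are first-order conditions on a relation $E(x,y,i)$. The number of classes left over at level $i$ is the $i$-th base-$p$ digit of $|S|$.

If $E_i$ has $kp+r$ classes, with $r<p$, then there are
$$\frac{(kp+r)!}{(p!)^k\,k!\,r!}$$
choices for $E_{i+1}$. By Legendre's formula this number is prime to $p$. Hence the total number of groupings is prime to $p$. It follows that $|S|=j$ holds if and only if
$$\mathsf M_pE\ (\text{$E$ is a grouping of $S$ whose digits encode $j$}).$$
Here $j$ is represented by a tuple of numbers, and the digit comparison is definable by fixed points on the number sort. So $\mathcal L_p$ contains fixed-point logic with counting.

For each $k$, fixed-point logic with counting defines on the numbers a complete invariant for equivalence in $k$-variable logic with counting [22]. By the first paragraph of this proof, that invariant is determined by $\mathrm{core}^s_p(\mathfrak A^+)$ for some $s$. For a class of bounded Weisfeiler–Leman dimension, the claim therefore applies with $\mathcal C'$ the class of all graphs. Finally, by (F1), every $\mathrm{Mod}_p\mathrm P$ property can be defined on the resulting ordered copy. ∎
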